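# Near-Optimal Infinite Stream Estimation under Personalized $w$-Event Privacy for Every Stream Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized $w$-event privacy lets each user of a data stream choose a privacy window and a budget. Du et al. introduced this notion and gave two mechanisms, PBD and PBA, which either publish a noisy histogram or repeat the previous one. They proved upper bounds on the error, but no lower bound.

We bound the optimal error from both sides for *every* shift-invariant set of streams and *every* profile of requirements. Both bounds are governed by one combinatorial quantity, the local sequential dimension. The upper bound is attained by a new online mechanism, Personalized Multi-resolution Forecasting (PMF). If the set of streams is closed under halving, then for a fixed number of bins and of window scales the two bounds differ by one logarithmic factor, and this factor is necessary. For an arbitrary set and a uniform requirement, PMF is within a constant of optimal after a polylogarithmic increase of the budget.

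For streams with $s$ changes per window of length $w$, the factor $4^s/s$ in the PBD bound becomes $(s/w)^2$ times a polylogarithm. On periodic streams, PMF has polylogarithmic error where every publish-or-repeat mechanism has error polynomial in $w$.

## 1 Introduction

Services that monitor traffic, check-ins or logs publish a histogram of their users at every time slot. Under $w$-event privacy [3], a user's data in any $w$ consecutive slots are protected with a total budget $\epsilon$. Du et al. [1] let user $i$ choose her own pair $(w_i,\epsilon_i)$. Their mechanisms save budget by repeating the last publication when the histogram has changed little. However, a stream can change at every slot and still be simple.

**Example 1.** A fleet of $n\ge w/\epsilon$ vehicles leaves a depot and returns in alternate slots. Every driver requires $(w,\epsilon)$. Repeating the last count is useless, and any publish-or-repeat mechanism has average squared error at least $w^2/(32\epsilon^2)$ (Proposition 5.3). Yet two numbers describe this stream, and our mechanism has squared error $O(\log^2(nw)/\epsilon^2)$ on every stream of period two.

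We therefore ask for the best error achievable on a given set of streams, which we call a *model*. Privacy must hold for all streams, whether or not they follow the model. There are two challenges.

*Which property of a model determines its privacy cost?* Counting its members is not enough, because a stream can be easy to release with one slot of delay and hard to release at once (Proposition 5.5). We count how many binary decisions the model can force in sequence while the competing streams stay close to each other.

*How can one mechanism meet this cost for all users' windows?* PMF refines its estimate from coarse to fine resolution. At each resolution it forecasts the histogram and pays only for wrong forecasts. The forecaster makes few mistakes on all window scales at once, and a user is left out of a resolution while her quota there is exhausted.

The contributions are as follows.

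- We define the problem for an arbitrary model in Section 3.
- We present PMF in Section 4, prove its privacy and an error bound, and prove a lower bound for all online mechanisms. Theorem 4.4, the main result, combines the two bounds.
- We compare with the bounds of [1] in Section 5, and show that the gap in Theorem 4.4(b) cannot be closed in terms of our dimension.

## 2 Related Work

### 2.1 Data Stream Estimation under Differential Privacy

Dwork et al. [6] introduced continual observation and used threshold tests for statistics that change rarely. Henzinger et al. [7] obtained tight bounds for distinct counting in terms of the total amount of change. Kellaris et al. [3] defined $w$-event privacy and the mechanisms BD and BA. SPAS [4] adapts the publication schedule using a weighted sparse vector technique, and FAST [5] combines sampling with filtering. These works treat a uniform requirement. To our knowledge, no earlier work gives nearly matching bounds for online release on an arbitrary model, even in that case.

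### 2.2 Non-Uniform Differential Privacy

Jorgensen et al. [8] introduced mechanisms for personalized budgets, and Ebadi et al. [9] drop records whose individual budgets have run out. Chaudhuri and Courtade [10] study minimax rates for a single histogram. The closest work is that of Du et al. [1], who extend BD and BA to personalized windows. Its sequel [2] allows the requirements to vary over time. We keep the fixed requirements of [1].

### 2.3 Online Learning and Lower Bounds

Several of our tools are known.

- Pairing a mistake-bounded learner with a private threshold test [11] is the idea of [12, 13, 14].
- Our learner adapts Littlestone's standard optimal algorithm [15] and its real-valued, noise-tolerant form [17]. Our dimension is a variant of the sequential fat-shattering dimension [16], localized in the spirit of Le Cam [20].
- We combine learners by fixed share [18] on dyadic blocks [19], and combine resolutions in the manner of Lepski [21].
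- Our guessing argument is related to packing bounds [22] and to the use of Littlestone trees by Feldman and Xiao [23].
- Bun et al. [24] separated online from offline query release by letting later queries reveal earlier answers. Proposition 5.5 uses the same principle.

What is new here is the localized dimension and the proof that it governs both the upper and the lower bound under personalized windows.

## 3 Problem Settings

### 3.1 Data Stream

There are $n$ users and $d$ bins. At slot $t\ge1$, user $i$ holds $x_{i,t}\in\{0,e_1,\dots,e_d\}$, and the histogram is $c_t=\sum_i x_{i,t}$. A mechanism is *online* if its output $r_t$ is a function of its random coins and the data up to slot $t$. Mechanisms are online unless stated otherwise. We write $\|\cdot\|$ for the maximum norm, and $\mathcal C=\{y\in\mathbb R_{\ge0}^d:\|y\|_1\le n\}$.

### 3.2 Personalized $w$-Event Privacy

**Definition 1** (EPDP [1]). Each user $i$ has a public integer window $w_i\ge1$ and a public budget $\epsilon_i>0$. A mechanism is $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP if, whenever two streams $S,S'$ differ only in the data of user $i$ within $w_i$ consecutive slots,
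$$\Pr\nolimits_S[(r_1,\dots,r_T)\in O]\le e^{\epsilon_i}\Pr\nolimits_{S'}[(r_1,\dots,r_T)\in O]$$
for all $T$ and all measurable $O$.

### 3.3 Problem Definition

**Definition 2** (Model). A *model* $F$ is a nonempty set of sequences $f=(f_1,f_2,\dots)$ in $\mathcal C$ that is closed under deleting the first term. A stream *follows* $F$ if some $f\in F$ has $\|c_t-f_t\|\le1$ for all $t$. The model is *closed under halving* if $f\in F$ implies $f/2\in F$.

**Definition 3** (Optimal error). Let
$$\mathrm{Err}(M)=\sup_{S\text{ follows }F}\ \sup_t\ \big(\mathbb E\|r_t-c_t\|^2\big)^{1/2},$$
and let $\mathrm{OPT}$ be its infimum over all EPDP mechanisms $M$.

Since $\frac1d\|y\|_2^2\le\|y\|^2$, our upper bounds also bound the average error of [1] over any range of slots. Our general lower bounds concern the worst slot.

**Table 1: Notations.**

| Notation | Description |
|---|---|
| $L_i$ | largest power of two that is at most $w_i$ |
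| $W$, $K$ | $\max_iL_i$, and the number of distinct $L_i$ (so $K\le1+\log_2W$) |
| levels $R$ | $4,8,\dots,R_{\rm top}$, where $R_{\rm top}$ is the least power of two that is at least $\max(4,n)$ |
| $J$ | number of levels |
| $\Lambda$ | $\ln((d+2)n^2JW)$ |
| $\lambda$, $\gamma$ | $1200\Lambda\log_2(2K)$, and $\lambda J$ |

An *$L$-block* is an interval of slots $[kL+1,(k+1)L]$. A *frame* is a $W$-block.

## 4 Personalized Multi-resolution Forecasting

We first define the dimension. We then describe the forecaster and the mechanism, and finally analyze them.

### 4.1 Local Sequential Dimension

**Definition 4** ($R$-tree). An *$R$-tree of depth $m$ from slot $a$* has a sequence $f^\sigma$, called a leaf, for each $\sigma\in\{0,1\}^m$. For each binary string $u$ of length less than $m$, it has a split slot $t_u\ge a$ and two labels $v^{u0},v^{u1}\in\mathbb R^d$. These satisfy:

- **(T1)** Split slots strictly increase along every path from the root.
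- **(T2)** $\|v^{u0}-v^{u1}\|>6R$. Moreover, $\|f^\sigma_{t_u}-v^{u'}\|\le R$ whenever $u'\in\{u0,u1\}$ and $\sigma$ extends $u'$.
- **(T3)** $\|f^\sigma_t-f^{\sigma'}_t\|\le32R$ whenever $\sigma,\sigma'$ extend $u$ and $a\le t\le t_u$.

The *local sequential dimension* $\dim(R,L)$ is the largest depth of an $R$-tree from slot 1 with leaves in $F$ and split slots in $[1,L]$.

Condition (T3) makes the dimension local. Leaves must stay close until they split, but may move arbitrarily far apart afterwards.

Clearly $\dim(R,L)\le L$. By shifting, $\dim(R,L)$ also bounds the depth of trees from slot $a$ with splits in $[a,a+L-1]$. Shifting the root of a tree to slot 1 shows that $\dim(R,L)$ is either zero for all $L$ or positive for all $L$. In the first case we call level $R$ *free*. The top level is free, since by (T2) distinct leaves differ by more than $4R$ at some slot.

**Definition 5** (Critical resolution). Let $h(R)$ be the largest real $x\ge0$ such that at least $x$ users satisfy $x\epsilon_i\le\dim(R,L_i)$. For $\kappa>0$, let $\rho(\kappa)$ be the largest level $R$ with $\kappa\, h(R)\ge R$, or 2 if there is none. Put $R^*=\rho(1)$.

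The values $x$ in this definition form a closed interval $[0,h(R)]$. Under a uniform requirement, $h(R)=\min(n,\dim(R,L_1)/\epsilon)$.

### 4.2 The Forecaster

Fix a level $R$. At slot $t$ the forecaster receives a *guide* $z_t$, which is a coarse estimate of the histogram. It then makes a prediction, and it may receive *feedback* $v_t\in\mathbb Z^d$. A prediction $y$ is a *mistake* if feedback is given and $\|v_t-y\|>6R$.

**Learner for a block $[a,a']$.** For $G\subseteq F$, let $\delta_t(G)$ be the largest depth of an $R$-tree from slot $a$ with leaves in $G$ and splits in $[t,a']$. Put $\delta_t(\emptyset)=-1$. The learner starts with $G=F$, and at slot $t$ it does the following.

1. Remove from $G$ every $f$ with $\|f_t-z_t\|>16R$.
2. Write $G[v]=\{f\in G:\|f_t-v\|\le R\}$. Call $v\in\mathbb Z^d$ *heavy* if $G[v]\ne\emptyset$ and $\delta_{t+1}(G[v])\ge\delta_t(G)$. Predict the lexicographically first heavy vector, or 0 if there is none.
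3. If feedback $v_t$ is given, replace $G$ by $G[v_t]$.

**Combining the window scales.** The forecaster runs one learner for each of the $K$ lengths $L\in\{L_i\}$, and restarts it on every $L$-block. The learners have weights, initially $1/K$. The forecast is the coordinatewise weighted median of their predictions.

Feedback is passed to all learners. After each feedback, the forecaster halves the weight of every learner that made a mistake and normalizes the weights to sum to 1. It then replaces each weight $\omega$ by $\frac78\omega+\frac1{8K}$.

### 4.3 The Mechanism

PMF takes shares $\pi_R\ge0$ with $\sum_R\pi_R\le1$; the default is $\pi_R=1/J$. The noise scale of level $R$ and the quota of user $i$ are
$$b_R=\frac{R}{4\Lambda},\qquad A_{i,R}=\Big\lfloor\frac{\pi_R\epsilon_ib_R}{15}\Big\rfloor=\Big\lfloor\frac{\pi_R\epsilon_iR}{60\Lambda}\Big\rfloor .$$
At the start of each frame, every level resets its forecaster and draws a new threshold noise $\zeta_R\sim\mathrm{Lap}(b_R)$.

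**Algorithm 1 (PMF at slot $t$).** Set $z_t^{2R_{\rm top}}=0$. For $R=R_{\rm top},\dots,8,4$:

1. Give the guide $z_t^{2R}$ to the forecaster of level $R$, and let $y$ be its forecast.
2. If level $R$ is not free:
   - User $i$ is *active* if level $R$ has so far raised fewer than $A_{i,R}$ alarms in the current $L_i$-block. Let $\tilde c$ be the histogram of the active users.
   - Draw $\nu\sim\mathrm{Lap}(b_R)$. Raise an *alarm* if $\|\tilde c-y\|+\nu>7R+\zeta_R$.
   - On an alarm, draw $\xi\sim\mathrm{Lap}(b_R)^d$ and let $v$ be $\tilde c+\xi$ rounded to the nearest integer vector. Give $v$ as feedback, set $y=v$, and redraw $\zeta_R$.
3. Let $z_t^R$ be $y$ clipped coordinatewise to within $16R$ of $z_t^{2R}$.

Output $r_t$, which is $z_t^4$ clipped to $[0,n]^d$.

An *epoch* of a level is a maximal run of slots that use the same threshold noise. It ends at an alarm or at the end of the frame.

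### 4.4 Analyses

**Time Cost Analysis.** A slot costs $O(J(n+dK\log 2K))$ operations and $JK$ learner steps. The general learner need not be efficient. However, the analysis uses it only through Lemma 4.1. Any deterministic learner with a positive mistake bound of that form may replace it. Its bound then replaces $\dim(R,L)$ in Theorem 4.2, and no level is treated as free. Section 5.1 uses an efficient learner in this way.

**Privacy Analysis.**

**Theorem 4.1.** *PMF is $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP, whether or not the stream follows $F$.*

*Proof.* The *transcript* up to slot $T$ lists all alarms and their vectors $v$. It takes countably many values, and it determines the outputs, forecasts, active sets and epochs.

Fix a transcript. Different epochs use independent noise, so its probability is a product with one factor for each epoch of each level. Put $q_t=\|\tilde c_t-y_t\|$, where $y_t$ is the forecast, and let $\varphi$ be the density of $\mathrm{Lap}(b_R)$. An epoch with alarm slot $\tau$ contributes
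$$\int\varphi(\zeta)\prod_{t\ne\tau}\Pr[q_t+\nu\le7R+\zeta]\cdot\Pr[q_\tau+\nu>7R+\zeta]\cdot\Pr[\mathrm{round}(\tilde c_\tau+\xi)=v_\tau]\,d\zeta ,$$
where $t$ ranges over the epoch. The last two terms are absent if the epoch has no alarm.

Now change the data of user $i$ within $w_i$ consecutive slots. Each $q_t$ changes by at most 1, and each $\tilde c_t$ by at most 2 in $\ell_1$. In the new integral, substitute $\zeta+1$ for $\zeta$. Then:

- no term of the product over $t\neq\tau$ decreases;
- the density decreases by a factor of at most $e^{1/b_R}$;
- each of the last two terms decreases by a factor of at most $e^{2/b_R}$.

So the epoch's factor decreases by at most $e^{5/b_R}$. It does not change at all unless the epoch contains a changed slot at which $i$ is active.

The changed slots meet at most three $L_i$-blocks, because $w_i<2L_i$. Within one block, $i$ is active only during the first $A_{i,R}$ epochs that meet the block. The total privacy loss is therefore at most $\sum_R 15A_{i,R}/b_R\le\sum_R\pi_R\epsilon_i\le\epsilon_i$. ∎

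**Utility Analysis.** We bound the mistakes of one learner, then those of the forecaster, and then the error of PMF.

**Lemma 4.1.** *Suppose that on an initial segment of an $L$-block, some $f\in F$ is within $16R$ of every guide and within $R$ of every feedback. Then the block's learner makes at most $\dim(R,L)$ mistakes on that segment.*

*Proof.* We claim that any two heavy vectors $v,v'$ at slot $t$ are within $6R$ of each other. Suppose not. The sets $G[v]$ and $G[v']$ each contain a tree of depth $\delta_t(G)$ with all splits after $t$. Join these trees under a root with split slot $t$ and labels $v,v'$. Conditions (T1) and (T2) hold. Condition (T3) holds at the root because every member of $G$ is within $16R$ of the guides on slots $a,\dots,t$. The joined tree has depth $\delta_t(G)+1$, a contradiction.

Hence the feedback at a mistake is not heavy. The sequence $f$ is never removed, so $G[v_t]\neq\emptyset$, and thus $\delta_{t+1}(G[v_t])<\delta_t(G)$. The integer $\delta_t(G)$ starts at no more than $\dim(R,L)$ and never increases. It drops at each mistake and stays nonnegative. ∎

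**Lemma 4.2.** *Let $L\in\{L_i\}$ and $\dim(R,L)\ge1$. Assume the hypothesis of Lemma 4.1, and suppose the forecast is a mistake whenever feedback is given. Then the number $N$ of feedback slots in the segment satisfies*
$$N+1\le20\dim(R,L)\log_2(2K).$$

*Proof.* At a feedback slot, the median is more than $6R$ from the feedback in some bin. So learners of total weight at least $1/2$ make a mistake, and the total weight after halving is at most $3/4$.

Consider the learner of length $L$. Its weight is multiplied by at least $\frac78\cdot\frac43=\frac76$ if it makes no mistake, and by at least half of that otherwise. Its weight always lies in $[1/(8K),1]$. By Lemma 4.1, $(7/6)^N2^{-\dim(R,L)}\le8K$. Since $\log_2(7/6)>2/9$, we get $N\le4.5(\dim(R,L)+3+\log_2K)$, which implies the claim. ∎

**Theorem 4.2.** *Let $R_0$ be a level such that every level $R\ge R_0$ satisfies*
$$\#\{i:\ \pi_RR\,\epsilon_i<\lambda\dim(R,L_i)\}\le R/4.\tag{1}$$
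*Suppose that some $f\in F$ has $\|c_t-f_t\|\le R_0/4$ throughout a frame. Then, at every slot of that frame, PMF has $\mathbb E\|r_t-c_t\|^2\le(24R_0)^2$.*

*Proof.* Draw the noise of the frame in advance. Each level and slot needs at most $d+2$ Laplace variables, counting a threshold noise in case an epoch starts there. A variable of level $R$ exceeds $R/4$ in absolute value with probability $e^{-\Lambda}$. So with probability at least $1-n^{-2}$ none does. Assume this event.

We prove by downward induction on $R\ge R_0$ that
$$\|z_t^R-c_t\|\le7.75R\quad\text{throughout the frame.}\tag{2}$$
The guide $z_t^{2R}$ is within $15.5R$ of $c_t$. This follows from the induction hypothesis, or from $n\le R$ at the top level. Thus the guide is within $16R$ of $f_t$. Also, the clipping in step 3 cannot increase the distance to $c_t$, so it suffices to bound $\|y-c_t\|$.

*Case 1: level $R$ is free.* The vector $c_t$ would be admissible feedback at slot $t$. By Lemma 4.1 it would cause no mistake. So every learner's prediction is within $6R$ of $c_t$, and so is their median.

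*Case 2: level $R$ is not free.* We use a second induction, on $t$. Its hypothesis is that every earlier alarm of this level in the frame was a mistake of the forecaster and gave feedback within $R$ of $f$.

Let $i$ be a user not counted in (1), and let $N_i$ be the number of earlier alarms in her current $L_i$-block. By Lemma 4.2,
$$N_i+1\le20\dim(R,L_i)\log_2(2K)\le\frac{\pi_RR\epsilon_i}{60\Lambda}.$$
Hence $N_i<A_{i,R}$, and she is active. At most $R/4$ users are therefore inactive, so $\|\tilde c-c_t\|\le R/4$.

If there is no alarm, then $\|\tilde c-y\|\le7.5R$, which gives (2).

If there is an alarm, the forecast $y$ satisfies $\|\tilde c-y\|>6.5R$, while $\|v-\tilde c\|\le R/4+1/2\le R/2$. So the forecast is a mistake. Moreover, $\|v-c_t\|\le3R/4$ and $\|v-f_t\|\le R$. This gives (2) and continues the induction on $t$.

Whatever happens at the levels below $R_0$, step 3 ensures
$$\|z_t^4-z_t^{R_0}\|\le16(4+8+\dots+R_0/2)\le16R_0 .$$
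So $\|r_t-c_t\|\le23.75R_0$ on the assumed event. The error is always at most $n$, so the complementary event adds at most 1 to the expected square. ∎

**Optimality Analysis.** The lower bound compares each stream of a tree with a nearby stream that does not reveal the next branch in time. For a set $U$ of users, put
$$B(U,L)=\sum_{i\in U}\epsilon_i\lceil L/w_i\rceil .$$

**Lemma 4.3.** *Let $M$ be EPDP and $m\ge1$. For each $\sigma\in\{0,1\}^m$, let $S^\sigma$ and $X^\sigma$ be streams that differ on slots $1,\dots,L$ only in the data of $U$. For each string $u$ of length less than $m$, let $g_u$ be a binary function of $(r_1,\dots,r_L)$. Suppose that:*

1. *for fixed coins of $M$, the value of $g_u$ on input $X^\sigma$ is the same for all $\sigma$ extending $u$;*
2. *on input $S^\sigma$, for each proper prefix $u$ of $\sigma$, the guess $g_u$ equals the next bit of $\sigma$ with probability at least $3/4$.*

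*Then $B(U,L)>m/8$.*

*Proof.* Choose $\sigma$ uniformly, and let $Y$ be the number of its $m$ bits that are guessed correctly. On input $X^\sigma$ with fixed coins, each guess depends only on earlier bits. So $Y\sim\mathrm{Bin}(m,1/2)$ and $\mathbb E\,3^Y=2^m$. On input $S^\sigma$, Jensen's inequality gives $\mathbb E\,3^Y\ge3^{3m/4}$.

On the first $L$ slots, we can turn $X^\sigma$ into $S^\sigma$ by changing $\lceil L/w_i\rceil$ windows of each user $i\in U$. Applying Definition 1 to each change gives $3^{3m/4}\le e^{B(U,L)}2^m$. Finally, $\frac34\ln3-\ln2>\frac18$. ∎

**Theorem 4.3.** *Let $R$ be a level. If a set $U$ of $\min(n,32dR)$ users satisfies $B(U,L)\le\dim(R,L)/8$ for some $L$, then $\mathrm{OPT}\ge R/2$. In particular, this holds if $h(R)\ge256dKR$.*

*Proof.* Take an $R$-tree from slot 1 of depth $m=\dim(R,L)\ge1$, with leaves in $F$ and splits in $[1,L]$. Put $c_t^\sigma=\lfloor f_t^\sigma\rfloor$, rounding each coordinate. For $t\le L$, let $u(\sigma,t)$ be the shortest proper prefix $u$ of $\sigma$ with $t_u\ge t$. If there is none, let $u(\sigma,t)=\sigma$.

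*The streams.* Let $\mu$ be the coordinatewise minimum of $c_t^{\sigma'}$ over all $\sigma'$ extending $u(\sigma,t)$. By (T3), and since $32R$ is an integer, every coordinate of $c_t^\sigma-\mu$ lies in $[0,32R]$. Choose an integer vector $0\le\mu'\le\mu$ with
$$\|\mu'\|_1=\min(\|\mu\|_1,\ n-|U|).$$
Give the users outside $U$ data with histogram $\mu'$. Make these choices as functions of $t$ and $u(\sigma,t)$ only.

The remainder $c_t^\sigma-\mu'$ is nonnegative, and its $\ell_1$ norm is at most $|U|$. Indeed, if $\mu'=\mu$, the norm is at most $\min(n,32dR)$. Otherwise it is at most $n-(n-|U|)$.

In $S^\sigma$ the users of $U$ hold this remainder, and in $X^\sigma$ they hold 0. After slot $L$, both streams hold any data with histograms $c_t^\sigma$. Then $S^\sigma$ follows $F$.

*The guesses.* Let $g_u$ indicate which of $v^{u0},v^{u1}$ is closer to $r_{t_u}$, with ties going to 0. For $t\le t_u$, the string $u(\sigma,t)$ is the same for all $\sigma$ extending $u$. Hence the streams $X^\sigma$ with $\sigma$ extending $u$ agree up to slot $t_u$. Since the mechanism is online, condition 1 of Lemma 4.3 holds.

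On $S^\sigma$, a wrong guess puts $r_{t_u}$ more than $3R$ from the correct label, while $c^\sigma_{t_u}$ is within $R+1\le2R$ of that label. The error then exceeds $R$. If $\mathrm{Err}(M)\le R/2$, Markov's inequality gives condition 2. Lemma 4.3 then contradicts $B(U,L)\le m/8$.

For the last claim, put $x=256dKR$. At least $x$ users have $\epsilon_i\le\dim(R,L_i)/x$, and at least $x/K$ of them share one value $L_i=L$. Let $U$ consist of $32dR$ of these. Since $L\le w_i$ for each of them, $B(U,L)\le32dR\dim(R,L)/x\le\dim(R,L)/8$. ∎

**Theorem 4.4 (Main theorem).** *Let $F$ be any model, and let the requirements $(w_i,\epsilon_i)$ be arbitrary.*

*(a) We have*
$$\tfrac12\,\rho\Big(\frac1{256dK}\Big)-1\ \le\ \mathrm{OPT}\ \le\ 48\,\rho(\gamma).$$

*(b) If $F$ is closed under halving, then*
$$\frac{R^*}{1024dK}-1\ \le\ \mathrm{OPT}\ \le\ 192\lambda R^*,\qquad\text{where }\lambda=O\big(\log(2ndW)\log(2K)\big).$$

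*(c) Suppose all users have the same requirement $(w,\epsilon)$. Then PMF run with budget $256d\gamma\epsilon$ has $\mathrm{Err}\le96\max(1,\mathrm{OPT})$, where $\mathrm{OPT}$ is the optimum for budget $\epsilon$.*

*All the upper bounds are attained by PMF.*

*Proof.* (a) The lower bound follows from Theorem 4.3, and is trivial when $\rho=2$. For the upper bound, use the default shares and $R_0=2\rho(\gamma)$. This is a level because the top level is free. For $R\ge R_0$, the number $x=R/\gamma$ exceeds $h(R)$. So fewer than $x\le R/4$ users satisfy $x\epsilon_i\le\dim(R,L_i)$. This gives (1), and Theorem 4.2 applies.

(b) Halving all leaves and labels turns an $R$-tree into an $(R/2)$-tree. So $h$ is nonincreasing on the levels.

The lower bound is trivial if $R^*<1024dK$. Otherwise, let $R\ge4$ be the largest power of two that is at most $R^*/(256dK)$. Then $h(R)\ge h(R^*)\ge R^*\ge256dKR$. Theorem 4.3 gives $\mathrm{OPT}\ge R/2\ge R^*/(1024dK)$.

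For the upper bound, let $R_0$ be the least power of two that is at least $4\lambda R^*$. If $R_0>R_{\rm top}$, the trivial bound $n$ suffices. Otherwise set $\pi_R=R_0/(2R)$ for $R\ge R_0$, and $\pi_R=0$ for smaller $R$. For $R\ge R_0$,
$$h(R)\le h(2R^*)<2R^*\le\pi_RR/\lambda\le R/4 .$$
So (1) holds as in (a), with $x=\pi_RR/\lambda$. The error is at most $24R_0\le192\lambda R^*$.

(c) For every level $R>2\,\mathrm{OPT}$, Theorem 4.3 forces $\dim(R,L_1)<256dR\epsilon$. With the increased budget and the default shares, the set in (1) is then empty. Apply Theorem 4.2 to the least such level, which is at most $4\max(1,\mathrm{OPT})$. If there is no such level, the error is at most $n\le2\,\mathrm{OPT}$. ∎

## 5 Case Studies

### 5.1 Comparison with PBD and PBA

Let $w_{\min}=\min_iw_i$, and let $\bar\epsilon_1\le\dots\le\bar\epsilon_n$ be the ratios $\epsilon_i/w_i$ in increasing order. Let $n_A$ users attain $\bar\epsilon_n$, and put $Z=(n-n_A)(n-n_A+\frac14)$.

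For $s\ge1$ publications per window of length $w_{\min}$, the proof of [1, Theorem 4.2] bounds the error of PBD by a dissimilarity term plus
$$\min\Big(\frac{32(4^s-1)}{3s\,\bar\epsilon_1^2},\ Z+\frac{32(4^s-1)}{3s\,\bar\epsilon_n^2}\Big).\tag{3}$$
The bound for PBA [1, Theorem 4.3] contains the error at nullified slots, which depends on the data and is not bounded there.

Let $F_s$ be the model of sequences that change at no more than $s$ of any $w_{\min}$ consecutive slots.

**Corollary 5.1.** *Run PMF with the default shares and with learners that repeat their last feedback, initially 0. For all $s\ge1$ and $\eta\ge0$, every stream whose histograms stay within $\eta$ of a member of $F_s$ has, at every slot,*
$$\mathbb E\|r_t-c_t\|^2=O\Big(1+\eta^2+\min_{0\le k<n}\Big\{k^2+\frac{\gamma^2s^2}{w_{\min}^2\,\bar\epsilon_{k+1}^2}\Big\}\Big).$$
*The mechanism is efficient and knows neither $s$ nor $\eta$.*

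*Proof.* Two feedback vectors within $R$ of the same value differ by at most $2R$. So in an $L_i$-block the learner makes at most $1+s\lceil L_i/w_{\min}\rceil\le3sw_i/w_{\min}$ mistakes. If $R\ge3\gamma s/(w_{\min}\bar\epsilon_{k+1})$, every user counted in (1) has $\epsilon_i/w_i<\bar\epsilon_{k+1}$. There are at most $k$ such users.

Apply Theorem 4.2 to the least level that is at least $4\eta$, $4k$ and $3\gamma s/(w_{\min}\bar\epsilon_{k+1})$. If there is no such level, use the trivial bound $n$. ∎

Taking $k=0$ or $k=n-n_A$ gives the form of (3), plus $O(1+\eta^2)$, with **$4^s/s$ replaced by $(\gamma s/w_{\min})^2$**. The new factor is smaller for every $s$ once $w_{\min}\ge\gamma$.

In [1], $s$ counts publications, whereas here it counts changes. The two are related. If a sequence with $s$ publications per window stays within $\eta$ of the histograms, its nearest-point projection onto $\mathcal C$ is a member of $F_s$ within $2\eta$ of them.

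### 5.2 Periodic and Sinusoidal Streams

For the rest of Section 5, all users require $(w,\epsilon)$, where $w\ge2$ is a power of two and $\epsilon\le1$. Thus $K=1$.

**Corollary 5.2.**

*(i) For the model of all sequences of period $p\le w$, we have $R^*=\Theta(\min(n,p/\epsilon))$.*

*(ii) Let $d=1$ and $k\ge1$. For the model of all sequences in $[0,n]$ of the form $a_0+\sum_{j=1}^ka_j\sin(\theta_jt+\phi_j)$ with $|a_j|\le n$, we have $\mathrm{OPT}=O(\lambda k\log(2knw)/\epsilon)$.*

*Both models are closed under halving, so Theorem 4.4(b) applies to them.*

*Proof.* (i) Suppose two splits on one path are congruent modulo $p$. Then both labels of the later split are within $2R$ of one label of the earlier split, which contradicts (T2). So $\dim(R,w)\le p$. If $7R\le n$, equality holds: put 0 or $7R$ in the first bin at each of the slots $1,\dots,p$.

(ii) We may take $\theta_j,\phi_j\in[0,2\pi]$. Rounding the $3k+1$ parameters to a grid of mesh $1/(4knw)$ changes the first $w$ terms by at most 1. Distinct leaves differ by more than $4R$ at one of these slots, so they round to distinct grid points. Hence $\dim(R,w)=O(k\log(2knw))$. ∎

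Call a mechanism *publish-or-repeat* if at each slot it either repeats its previous output or publishes $c_t+\mathrm{Lap}(1/\beta_t)$. Here $\beta_t$ is chosen before that noise is drawn, and the $\beta_t$ sum to at most $\epsilon$ in each window. Under a uniform requirement, BD, BA, PBD and PBA have this form.

**Proposition 5.3.** *Let $d=1$ and $n\ge w/\epsilon$. On the stream $0,n,0,n,\dots$, every publish-or-repeat mechanism has expected average squared error at least $w^2/(32\epsilon^2)$ over the first $w$ slots. PMF for the model of period two has squared error $O(\lambda^2/\epsilon^2)$ at every slot.*

*Proof.* Consider the $w/2$ pairs of slots $(2k-1,2k)$. If slot $2k$ repeats, the pair has total squared error at least $n^2/2$. Otherwise, its conditional expected squared error is at least $2/\beta_{2k}^2$. At most $w/4$ pairs have $\beta_{2k}>4\epsilon/w$. So at least $w/4$ pairs contribute $w^2/(8\epsilon^2)$ or more. The bound for PMF follows from Corollary 5.2(i). ∎

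### 5.3 Sharpness of the Main Theorem

When $n$ and $d$ are polynomial in $w$, we have $\lambda=O(\log w)$. The next result shows that both the factor $\lambda$ and the factor $1/d$ in Theorem 4.4(b) are then needed.

**Proposition 5.4.**

*(i) Let $d=1$ and $n\ge(\log_2w)/\epsilon$. The model $F_1$ has $R^*\le2/\epsilon$ and $\mathrm{OPT}\ge\frac14\lfloor(\log_2w)/(8\epsilon)\rfloor$.*

*(ii) Let $n\ge7dw/\epsilon$. The model of all sequences with $d$ equal coordinates has $\mathrm{OPT}=O(1+R^*/d)$.*

*Proof.* (i) Walk down an $R$-tree. After the root, always choose a label more than $3R$ from the label chosen before, which (T2) allows. The leaf reached changes between every two consecutive splits on its path. Hence $\dim(R,w)\le2$ and $R^*\le2/\epsilon$.

Let $m=\log_2w$ and $H=\lfloor m/(8\epsilon)\rfloor$; we may assume $H\ge1$. Read $\sigma\in\{0,1\}^m$ as an integer $\tau<w$ in binary. In $S^\sigma$, a fixed set $U$ of $H$ users holds 0 up to slot $\tau$ and 1 afterwards, and all other users hold 0. Let $X^\sigma$ be identically zero.

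For a prefix $u$, let $t(u)$ be the integer with binary expansion $u10\cdots0$. The bit of $\sigma$ after $u$ is 1 exactly when $c_{t(u)}=0$. Let $g_u=1$ exactly when $r_{t(u)}<H/2$. If $\mathrm{Err}(M)\le H/4$, both conditions of Lemma 4.3 hold. It gives $H\epsilon>m/8$, a contradiction.

(ii) For levels $R\le w/\epsilon$, putting 0 or $7R$ in all bins at each slot gives $\dim(R,w)=w$. So $R^*\ge w/(2\epsilon)$. Publishing $(\|c_t\|_1+\mathrm{Lap}(w/\epsilon))/d$ in every bin is EPDP and has error at most $2+\sqrt2\,w/(d\epsilon)$. ∎

### 5.4 Impact of Look-Ahead

The last result shows that Theorem 4.3 cannot be obtained from any argument that also applies to offline mechanisms. Ordinary packing bounds are such arguments.

**Proposition 5.5.** *Let $d=1$, $w/\epsilon\ge2048$, $n\ge2$ and $n\ge8(w/\epsilon)\ln n$. Some model has $\mathrm{OPT}\ge w/(2048\epsilon)$, although an EPDP mechanism that sees one slot ahead has $\mathrm{Err}\le\sqrt3$.*

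*Proof.* Let $R$ be the largest power of two that is at most $w/(512\epsilon)$. Take all concatenations of the pairs $(0,0)$ and $(7R,n)$, together with their suffixes. Splitting at the odd slots, with labels 0 and $7R$, gives $\dim(R,w)\ge w/2$. Any set $U$ of $32R$ users has $B(U,w)\le w/16$. So Theorem 4.3 gives $\mathrm{OPT}\ge R/2\ge w/(2048\epsilon)$.

With look-ahead, declare slot $t$ a peak if $c_t+\mathrm{Lap}(w/\epsilon)>n/2$. These declarations are EPDP. Output $n$ at a peak. Otherwise, output $7R$ if the next slot is a peak, and 0 if it is not.

On a stream that follows the model, every count is at most $n/4$ or at least $3n/4$. So each declaration is wrong with probability at most $e^{-n\epsilon/(4w)}\le n^{-2}$. The error is at most 1 when both relevant declarations are right, and it is always at most $n$. The expected squared error is thus at most 3. ∎

## 6 Conclusion

The local sequential dimension bounds the optimal error of personalized $w$-event release from both sides, for every model, and PMF attains the upper bound.

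The results have some limits. They are asymptotic, with unoptimized constants, and we report no experiments. The general learner is not efficient. The lower bound concerns the worst slot and loses a factor $dK$. For a model that is not closed under halving, the slack lies in the argument of $\rho$, so the two values in Theorem 4.4(a) may be far apart. We leave open whether the factor $K$ is needed, and whether the long-run average error has a similar characterization.

## References

[1] L. Du, P. Cheng, L. Chen, H. T. Shen, X. Lin, W. Xi. Infinite stream estimation under personalized $w$-event privacy. PVLDB 18(6), 2025. arXiv:2509.08387.

[2] L. Du, X. Zhou, P. Cheng, L. Chen, X. Lin, W. Xi, K. Li. Personalized $w$-event privacy for infinite stream estimation. arXiv:2605.09054, 2026.

[3] G. Kellaris, S. Papadopoulos, X. Xiao, D. Papadias. Differentially private event sequences over infinite streams. PVLDB 7(12), 2014.

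[4] X. Li, T. Li, Y. Cheng, C. Gong, K. Ren, Z. Qin, T. Wang. SPAS: Continuous release of data streams under $w$-event differential privacy. SIGMOD 2025.

[5] L. Fan, L. Xiong. An adaptive approach to real-time aggregate monitoring with differential privacy. IEEE TKDE, 2014.

[6] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[7] M. Henzinger, A. R. Sricharan, T. A. Steiner. Private counting of distinct elements in the turnstile model and extensions. APPROX/RANDOM 2024.

[8] Z. Jorgensen, T. Yu, G. Cormode. Conservative or liberal? Personalized differential privacy. ICDE 2015.

[9] H. Ebadi, D. Sands, G. Schneider. Differential privacy: Now it's getting personal. POPL 2015.

[10] S. Chaudhuri, T. Courtade. Private estimation when data and privacy demands are correlated. FORC 2025.

[11] C. Dwork, A. Roth. The Algorithmic Foundations of Differential Privacy. 2014.

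[12] A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC 2010.

[13] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[14] A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

[16] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.

[17] S. Arunachalam, Y. Quek, J. Smolin. Private learning implies quantum stability. NeurIPS 2021.

[18] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[19] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML 2015.

[20] L. Le Cam. Convergence of estimates under dimensionality restrictions. Annals of Statistics, 1973.

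[21] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 1990.

[22] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[23] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT 2014.

[24] M. Bun, T. Steinke, J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA 2017.
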